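# Optimal Sharing of Simulations Between the Endpoints of a Test Inversion Confidence Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the distribution of an estimator is available only through simulation, a confidence interval can be computed by searching for each endpoint separately. Fisher, Schweiger and Rosset proposed a search based on quantile regression, and suggested reusing the simulations for one endpoint in the search for the other. We determine how much reuse can save, over all adaptive simulation schemes. The results concern local asymptotic minimax risk near an additive-noise model, under their assumption that the density at each target quantile does not depend on the parameter. Let $v_L,v_U$ be the mean squared errors of the endpoints, each relative to an efficient search that receives the whole budget. Suppose the quantile curves are polynomials of degree $d$ on $[-1,1]$ and the endpoints are $\delta$ apart on the arccosine scale. An explicit design then attains every pair $v_L,v_U>1$ with
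$$(v_L-1)(v_U-1)=\sin^2\min\{d\delta,\pi/2\}.$$
No scheme beats this law with $d$ replaced by $(d-d_0)_+$, where $d_0$ depends only on the distance of the endpoints from $\pm1$. Beyond a finite degree, reuse therefore saves nothing to first order. When only the curvature of the quantiles is bounded, we find the rates at which the cost approaches that of one search and that of two. We also show that testing linearity cannot secure a saving without raising the worst-case risk.

## 1 Introduction

In many scientific models a single simulation of the estimator is expensive, and the number of simulations determines the cost of a confidence interval. Test inversion locates each endpoint as the parameter value at which a quantile of the estimator equals the observed estimate. The standard search uses the process of Robbins and Monro [1951], as adapted by Garthwaite and Buckland [1992]. A two-sided interval takes two runs.

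Fisher, Schweiger and Rosset [2016], henceforth FSR, replaced this search by quantile regression. For a linear quantile with constant density, they showed that an ideally centered design has the same asymptotic variance as a well-tuned Robbins–Monro process in a location family. They also pointed to a possible advantage of regression: both endpoints can be estimated from the same simulations. They did not quantify this gain, and they left the performance of nonlinear and nonparametric versions open.

In this paper we find the limits of that improvement. Define the *price* $\Pi$ as the smallest factor by which both mean squared errors must grow when one budget serves two endpoints. Separate searches have price 2, and perfect sharing has price 1. Write $\kappa=(U-L)/2$ and $m=(U+L)/2$ for the half-width and midpoint of the interval. In the local asymptotic setting of Section 3, which keeps FSR's constant-density assumption, we prove the following.

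1. For linear quantiles on $[-1,1]$, the price is $1+\kappa^2/(1-m^2)$ (Proposition 5).
2. For polynomial quantiles of degree $d$, let $\delta=\arccos L-\arccos U$. Then
$$1+\sin\min\{(d-d_0)_+\delta,\pi/2\}\le\Pi\le1+\sin\min\{d\delta,\pi/2\},$$
where $d_0$ depends only on the distance of the endpoints from $\pm1$, and $d_0=4$ suffices when $|L|,|U|\le3/8$. Our main result, Proposition 6, gives such bounds for the whole trade-off between the endpoints.
3. Under a bound $\rho$ on the curvature, measured in units of Monte Carlo error, $\Pi-1$ has order $\rho^{2/3}$ for $\rho\le1$, and $2-\Pi$ has order $\rho^{-2}$ for $\rho\ge1$ (Proposition 7).
4. A procedure whose worst-case total risk matches separate searches for every $\rho$ gains nothing at the linear model (Proposition 8).

Finally, we evaluate the bounds for the mutation rate interval computed by FSR.

## 2 Why Share Simulations?

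For one endpoint, FSR's variance cannot be reduced under their assumptions. This is a special case of Proposition 1 below. A first-order saving must therefore come from letting each simulation do more than one job. Three lines of earlier work bear on this.

The first reuses the random numbers inside the simulator at every parameter value, as in Glazer and Stark [2024]. We consider the setting of FSR, where every call returns a fresh draw.

The second fits one quantile surface to a library of simulations, as in Dalmasso et al. [2024]. Zhao [2026] proves lower bounds on the simulation budget for calibrating a critical value over nuisance parameters. Those bounds concern a single critical value and do not address competition between two endpoints.

The third, and closest, is optimal design. Elfving [1952] solved the design problem for one linear functional, and Studden [1971] extended his duality to quadratic loss. Kiefer and Wolfowitz [1964] studied polynomial prediction on a subinterval of the design range, including shrinking subintervals at a fixed degree. Dette and Trampisch [2012] treat designs for quantile regression, and Sacks and Ylvisaker [1978] treat approximately linear models. Armstrong [2022] shows in related problems that adaptive sampling does not beat the best fixed design to first order.

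Our reduction to a design problem follows this tradition, and the design calculation for straight lines is elementary. To our knowledge, the sine law, its threshold at $\pi/2$, the design that attains it, and the two-endpoint results under curvature are new.

## 3 Methodology

Fix $\alpha\in(0,1/2)$ and the observed estimate $t$. A model $G=(G_\theta)_{\theta\in\Theta}$ gives the law of the estimator $T$. Let $Q_U(\theta)$ and $Q_L(\theta)$ be its $\alpha$ and $1-\alpha$ quantiles. We use $B$ for either of the labels $L,U$. The endpoints $B(G)$ of the equal-tailed $1-2\alpha$ interval solve $Q_B(B(G))=t$.

A *procedure* chooses $\theta_1,\dots,\theta_n\in\Theta$ sequentially, possibly at random. It observes a fresh draw from $G_{\theta_i}$ at step $i$, and finally reports $\hat L,\hat U$.

We work near a reference model $G^0$ of the form $T=\mu(\theta)+W$. Here $\mu'>0$, and $W$ has a smooth positive density $f$. Let $q_U,q_L$ be the $\alpha$ and $1-\alpha$ quantiles of $W$. The endpoints of $G^0$ are written simply $L<U$, and are assumed interior to $\Theta$. Put
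$$\tau_B^2=\frac{\alpha(1-\alpha)}{f(q_B)^2},\qquad \sigma_B=\frac{\tau_B}{\mu'(B)},\qquad r_B(G)=\frac{n\,\mathrm E_G(\hat B-B(G))^2}{\sigma_B^2}.$$
Thus $\sigma_B^2$ is the variance in Proposition 1 of FSR, and $r_B$ is the risk relative to it.

Fix a constant $C_0>\max_{[q_U-2,\,q_L+2]}|f'|$. The neighborhood $\mathcal N_\eta$ consists of the models with densities $g_\theta$ such that, for both $B$, all $\theta\in\Theta$ and all $|y|\le1$,
$$|g_\theta(Q_B(\theta)+y)-f(q_B)|\le C_0|y|,\qquad |Q_B(B)-t|\le\eta,\qquad |Q_B'(\theta)-\mu'(\theta)|\le\eta. \tag{3.1}$$
The first condition is a uniform version of the constant-density assumption. We consider two classes of models.

- **Polynomial quantiles, $\mathcal P_d$.** Here $\Theta=[-1,1]$, and $\mu,Q_L,Q_U$ are polynomials of degree at most $d$, where $d\ge1$.
- **Bounded curvature, $\mathcal C_\rho$.** Here $\Theta=\mathbb R$, $\mu(\theta)=\theta$, and $|Q_B''|\le\rho\sigma_B/(\kappa^2\sqrt n)$, where $\rho>0$.

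A pair of positive numbers $(v_L,v_U)$ is *attainable* in a class if, for every $\varepsilon>0$, there are $\eta>0$ and a sequence of procedures with
$$\limsup_{n\to\infty}\ \sup_G\ r_B(G)\le v_B+\varepsilon,\qquad B=L,U.$$
The supremum is over the members of the class in $\mathcal N_\eta$. The price is $\Pi=\inf\{v:(v,v)\text{ is attainable}\}$.

Dividing the budget between separate searches gives the pairs with $1/v_L+1/v_U\le1$. For $v_L,v_U>1$ this is the same as $(v_L-1)(v_U-1)\ge1$.

### 3.1 A lower bound for adaptive searches

We use the van Trees inequality [Gill and Levit, 1995]. Consider a regular family indexed by $z=(z_L,z_U)$, with Fisher information $I_B(z)$ for $z_B$. Let $\psi$ be a $C^1$ functional, and let $p$ be a compactly supported Lipschitz prior density with $J_B=\int(\partial_Bp)^2/p<\infty$. Then every estimator satisfies
$$\mathrm E(\hat\psi-\psi(z))^2\ge\frac{(\mathrm E\,\partial_B\psi(z))^2}{\mathrm E I_B(z)+J_B}, \tag{3.2}$$
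where the expectations include the prior.

**Proposition 1.** *Let $P_L^2+P_U^2\le1$ on $\Theta$, and put $S=P_L(L)^2/v_L+P_U(U)^2/v_U$.*

*(a) If $P_L,P_U$ are polynomials of degree at most $d$ and $(v_L,v_U)$ is attainable in $\mathcal P_d$, then $S\le1$.*

*(b) If $P_L,P_U$ are smooth with $\kappa^2|P_B''|\le K$, where $K>0$, and $(v_L,v_U)$ is attainable in $\mathcal C_\rho$, then $S\le1+8\pi^2K^2/\rho^2$.*

*Proof.* Fix $\varepsilon\in(0,1)$, and let $B'$ denote the label other than $B$. There are smooth, compactly supported functions $k_B$, constant near each of $q_L,q_U$, with
$$k_B(q_B)=\tau_B,\qquad |k_B(q_{B'})|\le\tau_{B'},\qquad \int\frac{\{(k_Bf)'\}^2}{f}\le1+\varepsilon. \tag{3.3}$$
To construct them, let $F$ be the distribution function of $W$. Let $H_B$ be the tent function on $[0,1]$ with peak $\sqrt{\alpha(1-\alpha)}$ at $F(q_B)$. The function $H_B(F)/f$ has the required values, and makes the integral equal to $\int_0^1(H_B')^2=1$. Cut $H_B$ off near 0 and 1. Then flatten the resulting compactly supported Lipschitz function near $q_L,q_U$, and mollify it. Each step changes the integral by as little as we wish.

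For small $z$, define a model $G^z$ by
$$T=\mu(\theta)+W+z_LP_L(\theta)k_L(W)+z_UP_U(\theta)k_U(W). \tag{3.4}$$
The right side increases in $W$, so the quantile curves are obtained by substituting $W=q_B$. The density at $Q_B(\theta)$ is exactly $f(q_B)$, since $k_L,k_U$ are constant near $q_B$. The perturbed noise density tends to $f$ in $C^1$ as $z\to0$, uniformly in $\theta$. Hence $G^z\in\mathcal N_\eta$ for all sufficiently small $z$. By the implicit function theorem,
$$\partial B(G^z)/\partial z_B\to-\sigma_BP_B(B)\qquad(z\to0).$$

The density of $W+s_Lk_L(W)+s_Uk_U(W)$ is smooth in $s$, and equals $f$ outside a fixed compact set. Its score for $s_B$ at $s=0$ is $-(k_Bf)'/f$. For small $z$, one simulation at $\theta$ therefore carries information at most $(1+2\varepsilon)P_B(\theta)^2$ about $z_B$. Successive scores are martingale differences, so for every procedure
$$I_L(z)+I_U(z)\le(1+2\varepsilon)\,\mathrm E_z\sum_{i=1}^n\{P_L(\theta_i)^2+P_U(\theta_i)^2\}\le(1+2\varepsilon)n. \tag{3.5}$$

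Give $z_L,z_U$ independent priors proportional to $\cos^2(\pi\sqrt n z_B/(2A))$ on $|z_B|\le A/\sqrt n$. Then $J_B=\pi^2n/A^2$. Apply (3.2) to each endpoint, add the two resulting lower bounds on the denominators, and let $n\to\infty$. This gives
$$\sum_B\frac{P_B(B)^2}{v_B+\varepsilon}\le1+2\varepsilon+\frac{2\pi^2}{A^2}.$$
In case (a), $G^z\in\mathcal P_d$, so $A$ is arbitrary. In case (b), (3.3) gives $|Q_B''|\le2AK\sigma_B/(\kappa^2\sqrt n)$, so we may take $A=\rho/(2K)$. Let $\varepsilon\to0$. ∎

Taking $P_B=1$ and $P_{B'}=0$, with $K\downarrow0$ in case (b), shows that $v_B\ge1$.

### 3.2 Attaining the bound

Choose finitely many nodes $x_j\in\Theta$, positive weights $w_j$ summing to one, and polynomials $\ell_{Bj}$. Run $\lfloor nw_j\rfloor$ simulations at $x_j$, and compute both sample quantiles $\hat q_{Bj}$ from them. Set $\hat Q_B=\sum_j\ell_{Bj}\hat q_{Bj}$. Let $\hat B$ minimize $|\hat Q_B-t|$ on a fixed compact interval in $\Theta$ that has $B$ in its interior.

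**Proposition 2.** *Suppose $\sum_j\ell_{Bj}P(x_j)=P$ for all polynomials $P$ of degree at most $d$ in the case of $\mathcal P_d$, or at most 1 in the case of $\mathcal C_\rho$. Then the pair*
$$v_B=\sum_j\frac{\ell_{Bj}(B)^2}{w_j}+b_B^2$$
*is attainable. Here $b_B=0$ for $\mathcal P_d$, and for $\mathcal C_\rho$*
$$b_B=\sup\Big\{\Big|\sum_j\ell_{Bj}(B)g(x_j)-g(B)\Big|:\ \kappa^2|g''|\le\rho\Big\}.$$

*Proof.* Fix $B$, and let $Z_j=\sqrt n(\hat q_{Bj}-Q_B(x_j))$. These variables are independent, and each event $\{Z_j\le y\}$ is a binomial tail event. By (3.1) and the Berry–Esseen theorem, $Z_j$ converges in law to $N(0,\tau_B^2/w_j)$, uniformly over $\mathcal N_\eta$. Hoeffding's inequality gives, for a constant $c>0$,
$$\mathrm P(|Z_j|>y)\le2\exp(-c\min\{y^2,n\}).$$
The event $\max_j|Z_j|\le n^{1/8}$ thus fails with probability $o(1/n)$. Its complement contributes $o(1)$ to $r_B$, because the error is bounded. On the event, the $Z_j^2$ are uniformly integrable.

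Write $\sqrt n(\hat Q_B-Q_B)=\sum_j\ell_{Bj}Z_j+\beta$. In $\mathcal P_d$ we have $\beta=0$. In $\mathcal C_\rho$, subtracting a tangent line from $Q_B$ shows that $\beta$ and $\beta'$ are uniformly bounded on the search interval, and $|\beta(B)|\le\tau_Bb_B$.

For small $\eta$ and large $n$, on the event above, $\hat Q_B$ is increasing on the search interval and crosses $t$ there. Also $B(G)=B+O(\eta)$. The mean value theorem gives
$$\sqrt n(\hat B-B(G))=-\frac{\sum_j\ell_{Bj}(B(G))Z_j+\beta(B(G))}{\mu'(B)+O(\eta)+o(1)}.$$
Squaring and taking expectations yields $r_B\le v_B+O(\eta)+o(1)$, uniformly in $G$. ∎

For polynomial quantiles the two bounds meet. The equivalence of (ii) and (iii) below is a form of the Elfving–Studden duality.

**Proposition 3.** *The following are equivalent, where all polynomials have degree at most $d$.*

*(i) The pair $(v_L,v_U)$ is attainable in $\mathcal P_d$.*

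*(ii) For all $P_L,P_U$, we have $P_L(L)^2/v_L+P_U(U)^2/v_U\le\max_{[-1,1]}(P_L^2+P_U^2)$.*

*(iii) Some probability measure $\xi$ on $[-1,1]$ satisfies $P(B)^2\le v_B\int P^2d\xi$ for all $P$ and both $B$.*

*Proof.* Proposition 1(a) gives (i)⇒(ii).

For (ii)⇒(iii) we use the minimax theorem of Sion [1958]. On a product of convex sets, one of them compact, it permits exchanging sup and inf for a function that is concave and upper semicontinuous in the maximizing variable, and convex and lower semicontinuous in the other.

Let $M_B(\xi)=\inf\{\int P^2d\xi:P(B)=1\}$. This is concave and weakly upper semicontinuous in $\xi$. For $\lambda\in[0,1]$, the minimax theorem and (ii) give
$$\max_\xi\{\lambda v_LM_L(\xi)+(1-\lambda)v_UM_U(\xi)\}=\inf_{P_L(L)=P_U(U)=1}\ \max_{[-1,1]}\{\lambda v_LP_L^2+(1-\lambda)v_UP_U^2\}\ge1.$$
A second application, in $(\xi,\lambda)$, gives one $\xi$ with $v_BM_B(\xi)\ge1$ for both $B$. This is (iii).

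For (iii)⇒(i), mix $\xi$ with mass $\varepsilon$ spread over $d+1$ points. By Carathéodory's theorem, a finitely supported measure $(x_j,w_j)$ has the same first $2d$ moments as the mixture. Let $\mathcal K$ be the reproducing kernel of the polynomials of degree at most $d$ under this measure, and take $\ell_{Bj}(\theta)=w_j\mathcal K(\theta,x_j)$. This is weighted least squares, and
$$\sum_j\frac{\ell_{Bj}(B)^2}{w_j}=\mathcal K(B,B)=\max_{P\ne0}\frac{P(B)^2}{\sum_jw_jP(x_j)^2}\le\frac{v_B}{1-\varepsilon}.$$
Apply Proposition 2 and let $\varepsilon\to0$. ∎

### 3.3 Suggested design

We now construct a measure for condition (iii). Its nodes form a lattice on the arccosine scale, with both endpoints in the same gap. The argument uses a quadrature identity in the spirit of the interpolation formula of Riesz [1914].

Put $y_B=\arccos B$, so that $\delta=y_L-y_U$, and suppose $\Psi=d\delta<\pi/2$. Let $\Delta=\pi/2+\Psi$. Choose $\phi\in(0,\pi-\Delta)$ and set $\phi'=\phi+\Delta$. For $j\in\mathbb Z$ define
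$$y_j=y_U+\frac{\delta}{\Delta}(j\pi-\phi),\qquad w_j=\frac{\Delta\sin\phi\sin\phi'}{\cos\Psi\,(j\pi-\phi)(j\pi-\phi')}. \tag{3.6}$$

**Proposition 4.** *The measure that puts mass $w_j$ at $\cos y_j$ is a probability measure. It satisfies condition (iii) of Proposition 3 with*
$$v_U=1+\frac{\sin\phi}{\sin\phi'}\sin\Psi,\qquad v_L=1+\frac{\sin\phi'}{\sin\phi}\sin\Psi.$$

*Proof.* The weights are positive because $0<\phi<\phi'<\pi$. Expanding the right side below in a Fourier series in $\lambda$ gives
$$\sum_{j\in\mathbb Z}\frac{e^{i\lambda j\pi}}{j\pi-\phi}=-\frac{e^{i(\lambda-1)\phi}}{\sin\phi},\qquad0<\lambda<2,$$
with symmetric partial sums. Subtract this from the same identity for $\phi'$. The resulting series converges absolutely and uniformly, so the identity extends to $\lambda\in[0,2]$. For $V(y)=e^{i\omega y}$ with $\omega=\lambda\Delta/\delta$, it reads
$$\sum_jw_jV(y_j)=\frac{\sin\phi'\,e^{-i\phi}V(y_U)-\sin\phi\,e^{-i\phi'}V(y_L)}{\cos\Psi}. \tag{3.7}$$
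Since $\Delta/\delta>d$, (3.7) holds for every linear combination of exponentials with frequencies in $[0,2d]$. Taking $V=1$ gives $\sum_jw_j=\sin\Delta/\cos\Psi=1$.

Let $h(y)=\sin(d(y-y_L)+\phi')$, and let $g$ be a real trigonometric polynomial of degree at most $d$. Apply (3.7) to $V(y)=e^{i(d(y-y_L)+\phi')}g(y)$ and take imaginary parts. The term at $y_L$ is real, and the term at $y_U$ has phase $\Delta-\Psi=\pi/2$. Hence
$$\sum_jw_jh(y_j)g(y_j)=\frac{\sin\phi'}{\cos\Psi}\,g(y_U).$$
Since $h(y_U)=\cos\phi$, the choice $g=h$ gives $\sum_jw_jh(y_j)^2=\sin\phi'\cos\phi/\cos\Psi$. By the Cauchy–Schwarz inequality,
$$g(y_U)^2\le\frac{\cos\Psi\cos\phi}{\sin\phi'}\sum_jw_jg(y_j)^2.$$
The factor equals $v_U$, because $\sin\phi'=\cos(\phi+\Psi)$.

The reflection $y\mapsto y_U+y_L-y$ exchanges the endpoints, and turns (3.6) into the same design with $(\phi,\phi')$ replaced by $(\pi-\phi',\pi-\phi)$. This gives the inequality at $y_L$ with factor $v_L$. Finally take $g(y)=P(\cos y)$. ∎

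Algorithm 1 gives the version that treats the endpoints equally. It takes the reference values $L,U$ as input. These need only be rough, since the radius $\eta$ does not shrink with $n$.

> **Algorithm 1.** Estimating both endpoints from one set of simulations
>
> 1. Compute $\Psi=d(\arccos L-\arccos U)$.
> 2. If $\Psi\ge\pi/2$, put mass $1/2$ at each of $L,U$. Otherwise use (3.6) with $\phi=\pi/4-\Psi/2$.
> 3. Pass to a finite design $(x_j,w_j)$ as in the proof of Proposition 3.
> 4. Run $\lfloor nw_j\rfloor$ simulations at each $x_j$ and record both sample quantiles.
> 5. Fit a polynomial of degree $d$ to each set of quantiles by least squares with weights $w_j$, and solve for the two crossings of $t$.

## 4 Evaluation

### 4.1 When the quantiles are linear

**Proposition 5.** *A pair is attainable in $\mathcal P_1$ if and only if, for some $a\in(-1,1)$,*
$$v_B\ge1+\frac{(B-a)^2}{1-a^2},\qquad B=L,U.$$
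*In particular, $\Pi=1+\kappa^2/(1-m^2)$.*

*Proof.* A point mass cannot satisfy Proposition 3(iii) at both endpoints. For a measure with mean $a$ and variance $s^2>0$, the best constant at $B$ is $1+(B-a)^2/s^2$. We have $s^2\le1-a^2$, with equality for the measure on $\{-1,1\}$.

For $|B|<1$, the function $(a-B)/\sqrt{1-a^2}$ increases in $a$. The larger of the two constants is therefore minimized at $a=m$. ∎

This confirms FSR's suggestion in their linear model. For a short interval well inside the simulation range, the second endpoint is almost free. The saving requires simulating well outside the interval: for $m=0$ the price is $1+\kappa^2$, which tends to 2 as the interval fills the range.

### 4.2 When the quantiles are polynomial

**Proposition 6.** *Let $|L|,|U|\le x_0<1$ and $\delta=\arccos L-\arccos U$.*

*(a) Every pair $v_L,v_U>1$ satisfying*
$$(v_L-1)(v_U-1)\ge\sin^2\min\{d\delta,\pi/2\}$$
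*is attainable in $\mathcal P_d$.*

*(b) There is an integer $d_0$, depending only on $x_0$, such that every pair attainable in $\mathcal P_d$ satisfies*
$$(v_L-1)(v_U-1)\ge\sin^2\min\{(d-d_0)_+\delta,\pi/2\}.$$
*For $x_0\le3/8$ one may take $d_0=4$.*

*Proof.* (a) If $d\delta<\pi/2$, use Propositions 3 and 4. As $\phi$ varies, $\sin\phi/\sin\phi'$ takes every positive value, so the designs (3.6) trace the whole hyperbola. If $d\delta\ge\pi/2$, then $1/v_L+1/v_U\le1$, and a measure with mass at least $1/v_B$ at each $B$ satisfies Proposition 3(iii).

(b) We build a polynomial curve in the unit ball that touches the sphere at both endpoints and turns quickly between them. The curve $(\cos ky,\sin ky)$, with $\theta=\cos y$, would serve, but its second coordinate contains the factor $\sqrt{1-\theta^2}$. We first replace this factor by a polynomial.

*Step 1.* Let $s(\theta)=(1-\theta^2)^{-1/2}$. We claim that there is a polynomial $p$ of degree at most $d_0-1$ with
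$$|p|\le s\ \text{ on }(-1,1),\qquad p(L)=s(L),\quad p(U)=s(U). \tag{4.1}$$
Let $p_0$ be the cubic that matches $s$ and $s'$ at $L$ and $U$. Since $s^{(4)}>0$, the Hermite remainder formula gives $p_0\le s$.

Suppose $x_0\le3/8$. On $[-3/8,3/8]$ we have $s\ge1$, $|s'|\le0.48$, $s''/2\ge0.5$ and $|s'''|/6\le1.05$. In Newton's form,
$$p_0(\theta)=s(L)+s'(L)(\theta-L)+(\theta-L)^2\{s[L,L,U]+s[L,L,U,U](\theta-U)\}.$$
If $u\ge1/2$ bounds both $|\theta-L|$ and $|\theta-U|$, it follows that
$$p_0(\theta)\ge1-0.48u-u^2(1.05u-0.5).$$
For $|\theta|\le0.8$, take $u=1.175$ to get $p_0>-1\ge-s$. For $|\theta|>0.8$, take $u=1.375$ to get $p_0>-5/3>-s$. Thus $p=p_0$ satisfies (4.1), with $d_0=4$.

For general $x_0$, both $p_0$ and $p_0'$ are bounded on $[-1,1]$ by a constant depending only on $x_0$. Hence $p_0\ge0$ within some distance $c=c(x_0)\in(0,1)$ of either endpoint. Take
$$p(\theta)=p_0(\theta)\{1-(\theta-L)^2(\theta-U)^2/16\}^N.$$
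The expression in braces lies in $[0,1]$ and equals 1 at the endpoints. It is at most $1-c^4/16$ wherever $p_0<0$. For a large enough $N=N(x_0)$ we get $-1\le p\le s$, which proves (4.1) with $d_0=4+4N$.

*Step 2.* We may assume $d>d_0$, since $v_L,v_U\ge1$. For $1\le k\le d-d_0$, let $T_k$ be the Chebyshev polynomial and set
$$\gamma_k(\theta)=\big(T_k(\theta),\ (1-\theta^2)p(\theta)T_k'(\theta)/k\big).$$
Both coordinates have degree at most $d$. At $\theta=\cos y$ this vector is $(\cos ky,\,(p/s)\sin ky)$. Therefore $|\gamma_k|\le1$, and $\gamma_k(L),\gamma_k(U)$ are unit vectors with inner product $\cos k\delta$.

Let $\Psi_0=\min\{(d-d_0)\delta,\pi/2\}$. If $(d-d_0)\delta\le\pi/2$, take $\gamma=\gamma_{d-d_0}$. Otherwise take the least $k$ with $k\delta\ge\pi/2$. Then $k\le d-d_0$ and $\cos k\delta\le0$. Put $\lambda=1/(1-\cos k\delta)$ and $\gamma=(\sqrt\lambda\,\gamma_k,\sqrt{1-\lambda})$, a curve in $\mathbb R^3$. In both cases $|\gamma|\le1$, and $\gamma(L),\gamma(U)$ are unit vectors at angle $\Psi_0$.

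*Step 3.* Project $\gamma$ onto the plane spanned by these two vectors. Identify the plane with $\mathbb C$ so that $\gamma(L)=1$ and $\gamma(U)=e^{i\Psi_0}$. Proposition 1(a), applied with $P_L+iP_U=e^{i\varphi}\gamma$, gives
$$\frac{\cos^2\varphi}{v_L}+\frac{\sin^2(\varphi+\Psi_0)}{v_U}\le1\qquad\text{for all }\varphi.$$
With $a=(1,0)^\top$ and $b=(\sin\Psi_0,\cos\Psi_0)^\top$, this says that $I-aa^\top/v_L-bb^\top/v_U$ is positive semidefinite. Its determinant is therefore nonnegative:
$$1-\frac1{v_L}-\frac1{v_U}+\frac{\cos^2\Psi_0}{v_Lv_U}\ge0.$$
Multiplying by $v_Lv_U$ gives the result. ∎

If $d\to\infty$ and $d\delta\to\Psi>0$, with the endpoints bounded away from $\pm1$, the two bounds have the same limit. The price then tends to $1+\sin\min\{\Psi,\pi/2\}$.

There is also an exact statement at finite degree. Once $(d-d_0)\delta\ge\pi/2$, the attainable pairs are precisely those of separate searches. The lower bound persists in any larger class of quantile curves, so it also applies to nonparametric models that contain these polynomials.

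### 4.3 When only the curvature is bounded

**Proposition 7.** *In $\mathcal C_\rho$,*
$$\tfrac15\rho^{2/3}\le\Pi-1\le\tfrac54\rho^{2/3}\quad(\rho\le1),\qquad\qquad\frac1{6\rho^2}\le2-\Pi\le\frac{61}{\rho^2}\quad(\rho\ge1).$$

*Proof.* Use the coordinate $x=(\theta-m)/\kappa$, in which the endpoints are $\pm1$. For $0<\omega\le\pi/4$ take
$$P_L=\cos(\omega x+\pi/4),\qquad P_U=\cos(\omega x-\pi/4). \tag{4.2}$$
Then $P_L^2+P_U^2=1$ and $P_B(B)^2=(1+\sin2\omega)/2$. Proposition 1(b), with $K=\omega^2$, gives
$$\Pi\ge\frac{1+\sin2\omega}{1+8\pi^2\omega^4/\rho^2}.$$
For $\rho\le1$ choose $\omega=\rho^{2/3}/7$. Then $\sin2\omega\ge0.28\rho^{2/3}$ and $8\pi^2\omega^4/\rho^2\le0.033\rho^{2/3}$, so $\Pi-1\ge\rho^{2/3}/5$. For $\rho\ge1$ choose $\omega=\pi/4$, which gives $2-\Pi\le\pi^6/(16\rho^2)\le61/\rho^2$.

The other two inequalities follow from Proposition 2. For $\rho\le1$, put weight $1/2$ at each of $x=\pm h$, where $h=\rho^{-1/3}$, and interpolate linearly. The variance term is $1+h^{-2}$, and $b_B\le\rho(h^2-1)/2$. Hence $\Pi\le1+\frac54\rho^{2/3}$.

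For $\rho\ge1$, let $\lambda=2/(21\rho^2)$. Put weight $(1-\lambda)/2$ at each of $x=\pm1$ and weight $\lambda/2$ at each of $x=\pm3$. Let $\hat Q_U$ be the line through the sample quantiles at $\pm1$, plus the constant
$$\lambda\{\hat q_U(-1)-2\hat q_U(1)+\hat q_U(3)\}.$$
Define $\hat Q_L$ by reflection. These estimates reproduce linear functions, and $b_B\le4\rho\lambda$. Therefore
$$\Pi\le\frac{2\{\lambda^2+(1-2\lambda)^2\}}{1-\lambda}+2\lambda+16\rho^2\lambda^2\le2-4\lambda+21\rho^2\lambda^2=2-\frac4{21\rho^2}.\qquad∎$$

To interpret $\rho$, suppose the estimator uses $N$ observations, so that its noise is $N^{-1/2}W$, and its quantile curves have a fixed curvature bound. Rescaling $\theta$ and $T$ by $\sqrt N$ gives our setting with $\rho$ proportional to $\sqrt{n/N}$. The transition thus occurs when the number of simulations is comparable to the sample size. For small limiting values of $n/N$, the second endpoint adds a cost of order $(n/N)^{1/3}$. For large values, sharing saves only a fraction of order $N/n$.

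### 4.4 When linearity is tested

FSR recommend testing linearity, and moving to stochastic approximation if the test rejects. One might hope that such a rule shares simulations when the quantiles are linear and loses nothing otherwise. Splitting the budget equally between $L$ and $U$ has local worst-case total risk $r_L+r_U=4$ for every $\rho$, by the proof of Proposition 2. The next result shows that a procedure with this guarantee gains nothing at the linear model. Its proof adapts the admissibility argument for a bivariate normal mean [Stein, 1956; Brown, 1971] to adaptive sampling.

**Proposition 8.** *Suppose a sequence of procedures satisfies, for every $\rho$,*
$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{G\in\mathcal N_\eta\cap\,\mathcal C_\rho}\{r_L(G)+r_U(G)\}\le4.$$
*Then $r_L(G^0)+r_U(G^0)\to4$.*

*Proof.* Otherwise, pass to a subsequence on which the total risk at $G^0$ is at most $4-2c$, for some $c\in(0,1)$. Fix $R>1$ and $\varepsilon\in(0,1)$. Use the models $G^{z/\sqrt n}$ of (3.4), for $|z|\le R$, with the functions (4.2) at $\omega=\pi/4$. All these models lie in one class $\mathcal C_\rho$. Since $P_B(B)=1$ and $P_B(B')=0$,
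$$\sqrt n\{B(G^{z/\sqrt n})-B\}/\sigma_B\to-z_B$$
uniformly in $z$.

Let $X$ be the vector with coordinates $-\sqrt n(\hat B-B)/\sigma_B$, projected onto the disc of radius $R$. Put $D_n(z)=\mathrm E_z|X-z|^2$. Projection does not increase this risk. Hence $\sup_{|z|\le R}D_n(z)\le4+o(1)$ and $D_n(0)\le4-2c$.

We first show that the gain at 0 extends to a disc whose radius depends only on $c$. The perturbation is smooth and compactly supported. Taylor expansion and the law of large numbers for bounded martingale differences give the log likelihood ratio
$$\Lambda_n(z)=z^\top S_n-\tfrac12z^\top\Gamma_nz+o_P(1)$$
under $G^0$. Here $S_n$ is the normalized score, and $\Gamma_n$ is the average conditional information matrix. It is positive semidefinite and has trace at most 2 by (3.3). Each factor of the likelihood ratio has conditional second moment $1+O(1/n)$, so the likelihood ratios are uniformly integrable.

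For $|z|=1$ and $0<s<1$, the expansion gives $\Lambda_n(sz)\le s\Lambda_n(z)+s+o_P(1)$. Also $X$ is bounded and $\mathrm E_z|X|^2\le9+o(1)$. Hölder's inequality now yields
$$\mathrm E_{sz}|X|^2\le e^s(\mathrm E_z|X|^2)^s(\mathrm E_0|X|^2)^{1-s}+o(1)\le(9e)^s(4-2c)^{1-s}+o(1).$$
By the triangle inequality there is $s_0\in(0,1)$, depending only on $c$, such that $\limsup_nD_n(z)\le4-c$ whenever $|z|\le s_0$.

Let $\chi(z)=\min\{1,\log(R/|z|)/\log R\}$ on the disc of radius $R$, and $\chi=0$ outside. Take the prior $\chi^2/M$, where $M=\int\chi^2$. Its total information is
$$J_L+J_U=\frac4M\int|\nabla\chi|^2=\frac{8\pi}{M\log R}.$$
By (3.2), (3.5) and the inequality $1/a+1/b\ge4/(a+b)$, the Bayes risk is at least
$$\frac4{1+2\varepsilon+J_L+J_U}\ge4-8\varepsilon-\frac{32\pi}{M\log R}.$$
By the reverse Fatou lemma, its limit superior is at most $4-c\pi s_0^2/M$. Therefore $c\pi s_0^2\le8\varepsilon M+32\pi/\log R$. Taking $R$ large and then $\varepsilon$ small gives a contradiction. ∎

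## 5 The cost of a two-sided interval for the mutation rate

FSR simulate the Watterson estimator over base-10 log mutation rates in $[-8.5,-6]$, and report the interval $(1.92\cdot10^{-8},\,3.32\cdot10^{-8})$. Their plotted quantile curves are nearly parallel lines. The estimator is discrete, so the figures below describe a continuous location approximation to their example.

Mapping the simulation range to $[-1,1]$ gives $L\approx-0.373$, $U\approx-0.183$ and $\delta\approx0.199$. Both endpoints lie in $[-3/8,3/8]$, so Propositions 5 and 6 give these prices.

| Degree of the quantile model | Price of the interval |
|---|---|
| 1 | about 1.01 |
| 2 | at most 1.39 |
| 3 | at most 1.57 |
| up to 7 | less than 2 |
| 12 or more | exactly 2 |

If the linear model is trusted over the whole range, sharing almost halves the asymptotic cost. A quadratic model still permits a saving of 30%. From degree 12 onward, no choice of design, weights or estimator improves on two separate searches.

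## 6 Discussion

The value of reusing simulations depends on how far the assumed quantile curves can turn between the endpoints. For polynomials this is measured by the angle $d\delta$. The product of the two excess risks follows its squared sine until the angle reaches $\pi/2$, up to the bounded shift in degree.

Three questions remain. Proposition 3 characterizes the attainable region exactly at every degree, but our closed form leaves the gap between $d-d_0$ and $d$. Proposition 7 gives rates and not sharp constants. Finally, when the density at the quantile varies with $\theta$, some parameter values are more informative than others, and the optimal design will change.

In practice, we recommend one shared design when a low-degree quantile model is credible over a range much wider than the interval. When curvature across the interval may be large compared with the Monte Carlo error, separate efficient searches are already close to optimal.
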